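# How many drug doses does it take to locate a ganglion cell on the receptive fields map? A mathematical study

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a model of the inner retina in which bipolar and amacrine cells interact and jointly drive a ganglion cell. We work in the linear regime, with one time constant per layer, and let a drug change the time constants but not the synaptic weights. Kartsaki et al. (2024) fit this model, on a uniform lattice, to receptive fields recorded with and without the drug. We ask what such recordings reveal when the wiring is unknown.

Two doses, control included, are not enough. Any two traces can be fitted to any accuracy by one nearest-neighbour chain with unequal weights of the correct signs. The time constants can be prescribed freely, provided the difference between the amacrine and bipolar leak rates changes with the dose.

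Three doses obey an explicit identity in which the wiring does not appear. Consider a connected reciprocal network that both excites and inhibits the ganglion cell, with generic time constants. The identity then determines these constants with an error at most proportional to the misfit, uniformly over competing wirings of any size. This holds locally, and on any compact range of parameters if the network has complex eigenvalues at all three doses.

We also find exactly when a third dose can be predicted stably over unlimited time. Finally, if the drug acts on only one of two amacrine subclasses, any finite family of traces can be fitted on a finite window.

## 1 Introduction

A retinal ganglion cell (RGC) reports the activity of a circuit that is seldom recorded with it. Bipolar cells (BCs) carry the visual signal inward and excite amacrine cells (ACs), which inhibit them in return. Both populations converge on the RGC. Its receptive field (RF) therefore mixes the membrane properties of these interneurons with the pattern of their connections.

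Souihel and Cessac (2021) and Cessac (2022) computed the response of this circuit from a given connectivity. Kartsaki et al. (2024) used the computation in the opposite direction. They fitted a uniform chain to mouse RFs recorded in control conditions and under clozapine-N-oxide (CNO), which activates designer receptors expressed in ACs and RGCs (Hilgen et al., 2022). Each fit places the cell on a two-dimensional "RFs map", whose abscissa is the ratio $r=\tau_A/\tau_B$ of the AC and BC time constants. The action of CNO is read as a displacement on this map.

The actual wiring is not a uniform chain, and it is not known. This suggests a question that, to our knowledge, has not been raised. *How many doses must be recorded before the time constants of the hidden cells are determined by the data, without assuming a wiring?*

Different circuits are known to produce similar activity (Prinz et al., 2004), and hidden neurons distort inferred interactions (Brinkman et al., 2018). For the retina, Schröder et al. (2020) fit a biophysically constrained BCs-ACs circuit. Bagherian et al. (2021) prove that a feedforward rectified circuit can be identified from exact data when the signs of its synapses are constrained. Our problem is different. The circuit is recurrent, it may have any size, and we want to eliminate it from the equations.

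We show that the answer is three, in the sense made precise below. With two doses, sign constraints, reciprocity and nearest-neighbour connectivity together exclude no data. With three doses, every wiring satisfies the same linear identity, and we use it to recover the time constants stably.

The change of frequency variable underlying the identity is classical. It is used for electrical filters with lossy coils and capacitors (Darlington, 1939), and its time-domain counterpart relates the telegraph equation to the wave equation (Kac, 1974). Our contribution is the description of all attainable dose responses and the solution of the resulting inverse problem.

## 2 Methods

### 2.1 The retina model

#### 2.1.1 Visual input and voltage dynamics

We use the model of Kartsaki et al. (2024) in the regime they analyse, where no cell is rectified. Voltages are measured from rest, so we omit their baseline term $b_0$. A flash at $t=0$ drives BC number $i$ with $u_iv(t)$, where

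$$v(t)=\tfrac12 A\,t^2e^{-\rho t},\qquad t\ge0,\qquad \rho=1/\tau_{RF}. \tag{1}$$

Let $a=1/\tau_B$, $b=1/\tau_A$ and $g=1/\tau_G$ be the leak rates. The voltage vectors $V_B,V_A$ and the voltage $V_G$ of the recorded RGC start from zero and obey

$$\begin{aligned}
\frac{dV_B}{dt}&=-aV_B+W^A_BV_A+\Big(\frac{dv}{dt}+av\Big)u,\\
\frac{dV_A}{dt}&=-bV_A+W^B_AV_B,\\
\frac{dV_G}{dt}&=-gV_G+c\cdot V_B-d\cdot V_A .
\end{aligned}\tag{2}$$

The temporal RF is $K(t)=V_G(t)$, and $\hat K(p)=\int_0^\infty e^{-pt}K(t)\,dt$ is its Laplace transform.

#### 2.1.2 Structure

A **wiring** is any choice of real matrices $W^A_B,W^B_A$ and real vectors $c,d,u$, with any finite numbers of cells.

A wiring is **reciprocal** if $W^A_B=-w^-\Gamma$ and $W^B_A=w^+\Gamma$, where $w^\pm>0$ and $\Gamma$ is symmetric with nonnegative entries. We also require nonnegative pooling weights $c,d$ and a full-field flash, $u=\mathbf 1$. After rescaling $V_A$, $\Gamma$ and $d$, we take $w^\pm=1$.

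A reciprocal wiring is **connected** if $\Gamma$ is nonzero and irreducible. It is a **chain** if $\Gamma_{ik}>0$ exactly when $|i-k|=1$. The fits of Kartsaki et al. use a chain with equal weights and Gaussian pooling.

### 2.2 Pharmacological protocol

A **condition** is a list $\eta=(a,b,g,\rho,A)$ with positive rates and $A\ne0$. Each dose, including the control, produces a condition $\eta_j$ and an RF $K_j$. The wiring is the same at all doses. We assume no law relating $\eta_j$ to the concentration, so the doses need not be calibrated. We write

$$\gamma=\frac{a+b}2,\quad \delta=\frac{b-a}2,\quad \alpha=p+a,\quad\beta=p+b,\quad q=\alpha\beta=(p+\gamma)^2-\delta^2, \tag{3}$$

and add an index $j$ for condition $\eta_j$.

At fixed weights, the pair $(a,b)$ specifies a point of the RFs map. Its abscissa is $r=a/b$, and its rescaled ordinate is proportional to $w^+w^-/a^2$. When $\Gamma$ is unknown, only ratios of ordinates have a meaning.

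For a reciprocal wiring, the BCs-ACs eigenvalues are $-\gamma\pm\sqrt{\delta^2-\kappa_n^2}$, where the $\kappa_n$ are the eigenvalues of $\Gamma$. The curves $|\delta|=|\kappa_n|$ form the "skeleton" of the map. We say that a condition lies **above the skeleton** if at least one eigenvalue is non-real.

## 3 Results

This section states and interprets the results. All proofs are in the Supplementary.

### 3.1 Three doses obey an identity that does not contain the wiring

**Mathematical form of the RF.** For every wiring,

$$\hat K(p)=L(p)\,\big[E(q)-\alpha I(q)\big],\qquad L(p)=\frac{A}{(p+\rho)^3(p+g)}, \tag{4}$$

where, with $M=-W^A_BW^B_A$,

$$E(q)=q\;c\cdot(q+M)^{-1}u,\qquad I(q)=d\cdot W^B_A(q+M)^{-1}u. \tag{5}$$

The functions $E$ and $I$ describe the excitatory and inhibitory inputs of the RGC. They do not depend on the condition.

**Matching frequencies across doses.** We compare the doses at frequencies that give the same value $q=\zeta^2$. For large real $\zeta$, set

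$$P_j=\sqrt{\zeta^2+\delta_j^2},\quad p_j=P_j-\gamma_j,\quad \alpha_j=P_j-\delta_j,\quad \beta_j=P_j+\delta_j,\quad R_j=\frac{\hat K_j(p_j)}{L_j(p_j)}. \tag{6}$$

By (4), the points $(\alpha_j,R_j)$ lie on a line, with intercept $E$ and slope $-I$.

**Theorem 1.** *For every wiring and any three conditions,*

$$(\alpha_1-\alpha_2)R_0+(\alpha_2-\alpha_0)R_1+(\alpha_0-\alpha_1)R_2=0. \tag{7}$$

*On a window $(0,T)$, with $T<\infty$, this reads*

$$(\delta_1-\delta_2)\,\mathcal V_0K_0+(\delta_2-\delta_0)\,\mathcal V_1K_1+(\delta_0-\delta_1)\,\mathcal V_2K_2=0. \tag{8}$$

*The $\mathcal V_j$ are bounded invertible Volterra operators on $L^2(0,T)$, given by (13), that depend only on the conditions. In particular, if $\delta_0\neq\delta_1$, the RFs $K_j$ and $K_j'$ of any two wirings satisfy*

$$\|K_2-K_2'\|\le C\big(\|K_0-K_0'\|+\|K_1-K_1'\|\big) \tag{9}$$

*in $L^2(0,T)$, where $C$ depends only on $T$ and the conditions.*

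Thus the RFs at two known points of the map, with different values of $\delta$, determine the RF at every other point.

### 3.2 Any two traces can be fitted at almost any two points of the map

Two points always lie on a line, so (7) says nothing about two doses. One might still expect the signs of the synapses, reciprocity or locality to restrict the pair $(K_0,K_1)$. At finite precision they do not.

**Theorem 2.** *Fix two conditions with $\delta_0\ne\delta_1$.*

*(a) The pairs $(K_0,K_1)$ produced by chains are dense in $L^2(0,\infty)^2$.*

*(b) Any two smooth functions on $[0,T]$ that vanish near $0$ are uniform limits of such pairs, with the total pooling weight $\sum_i(c_i+d_i)$ remaining bounded.*

*(c) Given $n$ distinct positive sampling times, there is one chain matrix $\Gamma$, with at most $8n$ sites, that has the following property. Any $2n$ real numbers are exactly the samples of $K_0$ and $K_1$ for some $c,d\ge0$.*

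By (c), the sampled control and CNO traces of an entire population of RGCs can be reproduced without error by a single BCs-ACs network. All the cells then occupy the same point of the map and undergo the same displacement. Both can be chosen before seeing the data.

Theorems 1 and 2(a) together describe everything that the model predicts.

**Corollary.** *Fix conditions $\eta_0,\dots,\eta_{n-1}$ with $\delta_0\ne\delta_1$. A family of $n$ traces in $L^2(0,T)$ is a limit of RFs of chains if and only if it satisfies (8) for each triple $(0,1,j)$ with $j\geq2$. Allowing arbitrary wirings adds no other limits.*

### 3.3 Three doses locate the cell

We now treat the conditions as unknown, including $\tau_G$, $\tau_{RF}$ and the amplitude at each dose. A factor common to all amplitudes can be absorbed in $c$ and $d$, so we fix the amplitude $A_0$ of condition $0$.

Fix a connected reciprocal wiring with $c\ne0$ and $d\ne0$. We call a triple $\boldsymbol\eta=(\eta_0,\eta_1,\eta_2)$ **generic** if:

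- the three numbers $\delta_j^2$ are distinct;
- the six numbers $q_j(-g_j)$, $q_j(-\rho_j)$ are distinct and are not poles of $E$ or $I$;
- in condition $j$, the bracket in (4) vanishes neither at $p=-g_j$ nor at $p=-\rho_j$.

These requirements hold outside the zero set of a nonzero polynomial in the twelve rates.

**Theorem 3.** *Let $K_0,K_1,K_2$ be the RFs of this wiring at a generic triple $\boldsymbol\eta$, and let $0<T<\infty$. There are a neighbourhood $U$ of $\boldsymbol\eta$ and a constant $C$ with the following property. If any wiring whatsoever has RFs $K'_j$ at a triple $\boldsymbol\eta'\in U$ with $A_0'=A_0$, then*

$$|\boldsymbol\eta'-\boldsymbol\eta|\le C\sum_{j=0}^2\|K_j'-K_j\|_{L^2(0,T)}. \tag{10}$$

*If the three conditions $\eta_j$ lie above the skeleton, then $U$ can be any compact set of triples, with $C$ depending on this set.*

The constant depends on the true network but not on the competing one, which may have any size and any signs. A sufficiently good fit of three traces therefore gives nearly correct time constants even if its wiring is wrong. In particular, it gives the three values of $r$ and the displacements on the map. By Theorem 2, no such estimate holds with two doses.

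The proof also shows that no network has to be fitted. The left-hand side of (8), computed from the recordings at trial parameters, already controls the error in these parameters near the true ones.

### 3.4 Higher doses can be predicted for all time, intermediate doses cannot

The constant in (9) may grow with $T$. The next result says exactly when the estimate survives on the whole half-line.

**Theorem 4.** *Fix three conditions with distinct $\delta_j$. Inequality (9) holds in $L^2(0,\infty)$, with one constant for all pairs of reciprocal wirings, if and only if*

$$a_2+b_2\ge a_j+b_j\quad\text{and}\quad a_2b_2\ge a_jb_j\qquad(j=0,1). \tag{11}$$

Suppose, for example, that CNO raises $b$ and leaves $a$ unchanged. The control and one dose then determine the complete response to any higher dose stably. They do not do so for a dose lying between them.

### 3.5 A drug that spares some amacrine cells leaves no constraint

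So far all ACs share one time constant. Suppose now that each AC belongs to one of two subclasses, with leak rates $b_j$ and $b_j+\epsilon_j$ in condition $j$. This happens if only the second subclass expresses the receptor.

**Theorem 5.** *Fix $T<\infty$ and any number $n$ of conditions, with distinct gaps $\epsilon_j\ge0$. The families of $n$ RFs produced by reciprocal wirings with these two subclasses are dense in $L^2(0,T)^n$.*

Identity (8) is therefore a test of the homogeneity of the cells. In the linear model with fixed weights, no irregularity of the wiring can violate it, whereas two AC subclasses can violate it in an arbitrary way.

## 4 Discussion

We asked what the RFs of one ganglion cell reveal about the time constants of a network whose wiring is unknown. The wiring enters through two functions, $E$ and $I$. Two doses are spent determining them, and the third is the first to test the time constants.

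**Interpretation of existing fits.** Theorem 2 does not make the fits of Kartsaki et al. trivial, since their model has only ten parameters. It shows that the positions found on the map rest on the assumed wiring. A third recording from the same cell would allow the wiring assumption to be removed, provided the weights do not change with the dose.

**Strong synapses.** The chains built for Theorem 2 contain strong BCs-ACs synapses, and their pooling is not Gaussian. Prior bounds on the weights or on the number of cells can restore information. We have not determined how much.

**Below the skeleton.** If all eigenvalues are real in one of the three conditions, we prove only the local form of Theorem 3. We have not excluded distant solutions in that case. Nor have we estimated the constant in (10), which decides how much experimental noise can be tolerated.

**Inhomogeneities and rectification.** Theorems 1, 3 and 4 need linear dynamics and one time constant per layer. In the experiments of Hilgen et al. (2022), only subsets of ACs express the receptor. Theorem 5 shows that additional doses cannot then replace knowledge of the wiring. For estimating time constants, three doses acting uniformly on the ACs of a homogeneous circuit are the more useful experiment.

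## Supplementary

## 5 Derivation of the results

### 5.1 Derivation of eq. (4) and proof of Theorem 1

Since $v(0)=0$, the Laplace transform of (2) gives $\alpha\hat V_B=W^A_B\hat V_A+\alpha\hat vu$ and $\beta\hat V_A=W^B_A\hat V_B$. Hence

$$\hat V_B=q\,\hat v\,(q+M)^{-1}u,\qquad \hat V_A=\alpha\,\hat v\,W^B_A(q+M)^{-1}u .$$

As $\hat v=A/(p+\rho)^3$, this proves (4). At $p=p_j$ we get $R_j=E(\zeta^2)-\alpha_jI(\zeta^2)$, and (7) follows.

Put $\sigma_0=1-(\delta_1+\delta_2)/(P_1+P_2)$, and define $\sigma_1,\sigma_2$ cyclically. Then $\alpha_1-\alpha_2=-(\delta_1-\delta_2)\sigma_0$. Call $\lambda\in\mathbb R^3$ *admissible* if $\sum\lambda_j=\sum\lambda_j\delta_j=0$. For every admissible $\lambda$,

$$\sum_j\lambda_j\sigma_jR_j=0. \tag{12}$$

Indeed, if the $\delta_j$ are not all equal, then $\lambda$ is a multiple of $(\delta_1-\delta_2,\delta_2-\delta_0,\delta_0-\delta_1)$, and (12) follows from (7). If they are all equal, then $\sigma_jR_j$ does not depend on $j$.

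**Time domain.** Extend $P_j=\zeta\sqrt{1+\delta_j^2/\zeta^2}$ to large complex $\zeta$. The function $m_j=\sigma_j/(\zeta^4L_j(p_j))$ is analytic at infinity, with value $1/A_j$. Integrating over a large circle, define

$$\begin{aligned}(\mathcal V_jf)(t)&=\frac{e^{\gamma_jt}}{A_j}f(t)+\int_0^tk_j(t,t')f(t')\,dt',\\ k_j(t,t')&=\frac1{2\pi i}\oint m_j(\zeta)\,e^{\zeta t-p_j(\zeta)t'}\,d\zeta .\end{aligned} \tag{13}$$

The function $G(\zeta)=m_je^{(\zeta-p_j)t'}$ is analytic at infinity, with $G(\infty)=e^{\gamma_jt'}/A_j$. For large real $\zeta$, Cauchy's formula gives

$$\int_{t'}^\infty e^{-\zeta t}k_j(t,t')\,dt=e^{-\zeta t'}\big(G(\zeta)-G(\infty)\big).$$

So, if $f$ grows at most exponentially, the transform of $\mathcal V_jf$ is $m_j(\zeta)\hat f(p_j)$. Equation (12) becomes $\sum\lambda_j\mathcal V_jK_j=0$, which contains (8).

Each $\mathcal V_j$ is a Volterra operator of the second kind with a continuous kernel. It is therefore bounded and invertible on $L^2(0,T)$. It also depends smoothly on the conditions. Solving (8) for $K_2$ gives (9). ∎

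### 5.2 Proof of Theorem 2

In this subsection, convergence of RFs means both uniform convergence and convergence in $L^2(0,\infty)$.

#### 5.2.1 Strong synapses

Let $W^B_A=-W^A_B=\Gamma$ be real and symmetric, with entries of any sign. For later use, allow a positive diagonal matrix $B$ of AC leak rates. The vector $x=(\hat V_B,\hat V_A)$ solves

$$\mathcal Ax=(\alpha\hat vu,0),\qquad \mathcal A=\begin{pmatrix}p+a&\Gamma\\-\Gamma&p+B\end{pmatrix}.$$

For $\operatorname{Re}p\ge0$ we have $\operatorname{Re}\langle x,\mathcal Ax\rangle\ge\ell|x|^2$, where $\ell$ is the smallest leak rate. Thus $\|\mathcal A^{-1}\|\le1/\ell$, the RF decays exponentially, and

$$|\hat K(i\omega)|\le C\,|u|\,(|c|+|d|)\,(1+|\omega|)^{-3}, \tag{14}$$

with $C$ independent of $\Gamma$. By dominated convergence, $K$ depends continuously on $\Gamma$.

The following lemma is a form of the strong-coupling, or Zeno, limit (Facchi and Pascazio, 2002).

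**Lemma 1.** *Let $\Gamma=\Gamma_0+\Lambda\Gamma_\infty$, with both matrices symmetric. Suppose that the orthogonal projector $\Pi$ onto $\ker\Gamma_\infty$ commutes with $B$. As $\Lambda\to\infty$, the RF converges to the one obtained with the matrix $\Pi\Gamma_0\Pi$ and the drive $\Pi u$.*

*Proof.* Fix $p=i\omega$. The solution $x$ stays bounded as $\Lambda\to\infty$. Dividing its equation by $\Lambda$ shows that both halves of any limit point lie in $\ker\Gamma_\infty$. Applying $\Pi$ to both halves of the equation shows that the limit point solves the system with $\Pi\Gamma_0\Pi$ and $\Pi u$. That system has a unique solution, so $x$ converges to it. We conclude by (14) and dominated convergence. ∎

#### 5.2.2 A module with four sites

Take a chain of four sites with successive weights $3\Lambda$, $4\Lambda$ and $5\kappa/3$, where $\kappa>0$. The kernel of $\Gamma_\infty$ has the orthonormal basis

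$$\xi=\tfrac15(-4,0,3,0),\qquad\psi=(0,0,0,1).$$

The matrix $\Pi\Gamma_0\Pi$ maps $\xi$ to $\kappa\psi$ and $\psi$ to $\kappa\xi$, and $\Pi\mathbf 1=\psi-\xi/5$. In the limit of Lemma 1, the module therefore has

$$E=x\,\frac{q}{q+\kappa^2},\qquad I=y\,\frac{\kappa}{q+\kappa^2}, \tag{15}$$

where $x=c\cdot(\psi-\xi/5)$ and $y=d\cdot(\xi-\psi/5)$.

Both vectors in parentheses have entries of both signs. Hence any real $x,y$ can be obtained with $c,d\ge0$ and a total pooling weight at most $9(|x|+|y|)$.

Now place finitely many modules end to end and join them by positive weights tending to zero. Every finite sum of terms (15) is then a limit of chains, in both conditions at once.

#### 5.2.3 Synthesis of two prescribed traces

We solve for $E$ and $I$, and then expand them into resonators, in the manner of Foster (1924).

Let $\chi_0,\chi_1\in C_c^\infty(0,\infty)$ be real, and put $f_j=(\partial_t+a_j)(\partial_t+b_j)\chi_j$. Extend $P_j$ to $\operatorname{Re}\zeta>0$ by the principal square root, and to the imaginary axis by continuity. Set

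$$H_j=\frac{\hat\chi_j(p_j)}{L_j(p_j)},\qquad \Delta=\frac{H_0-H_1}{2(\delta_0-\delta_1)},$$

$$E=\zeta^2\big[H_0+(\alpha_0+\beta_1)\Delta\big],\qquad I=(\zeta^2+\beta_0\beta_1)\Delta .$$

From $\alpha_j\beta_j=\zeta^2$ we get

$$(\alpha_1-\alpha_0)(\zeta^2+\beta_0\beta_1)=2\zeta^2(\delta_0-\delta_1), \tag{16}$$

and then $E-\alpha_jI=\zeta^2H_j$ for $j=0,1$.

If $\operatorname{Re}p\ge0$, then $q_j(p)\notin(-\infty,0]$, and the choice $\zeta=\sqrt{q_j(p)}$ gives $p_j=p$. Thus formula (4), with these $E$ and $I$, yields exactly $\hat f_j$ in condition $j$.

The functions $E/\zeta$ and $I$ are holomorphic for $\operatorname{Re}\zeta>0$, continuous up to the boundary, and real for $\zeta>0$. They decay faster than any power of $|\zeta|$, because $\hat\chi_j$ does so in the half-plane $\operatorname{Re}p\ge-\gamma_j$. For any such function $F$, Cauchy's formula gives

$$F(\zeta)=\frac1{2\pi}\int_{\mathbb R}\frac{F(i\kappa)}{\zeta-i\kappa}\,d\kappa,\qquad 0=\frac1{2\pi}\int_{\mathbb R}\frac{F(i\kappa)}{\zeta+i\kappa}\,d\kappa .$$

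Add these two equations for $F=E/\zeta$, and subtract them for $F=I$. We obtain the Kramers–Kronig representations

$$E=\int_0^\infty\frac{q\,x(\kappa)}{q+\kappa^2}\,d\kappa,\qquad I=\int_0^\infty\frac{\kappa\,y(\kappa)}{q+\kappa^2}\,d\kappa .$$

Here $x=\frac2\pi\operatorname{Re}(E/\zeta)$ and $y=-\frac2\pi\operatorname{Im}I$ are evaluated at $\zeta=i\kappa$. They are continuous and rapidly decreasing.

The terms (15) also describe the $1\times1$ matrix $\Gamma=\kappa$. By (14), their RFs are bounded and continuous in $\kappa$, in both norms. Riemann sums of the two integrals therefore give RFs converging to $(f_0,f_1)$, with the sum of the absolute coefficients bounded. By Section 5.2.2, the pair $(f_0,f_1)$ is a limit of RFs of chains with bounded total pooling weight.

#### 5.2.4 Conclusion

(a) A function of $L^2(0,\infty)$ orthogonal to all the possible $f_j$ is annihilated by $(\partial_t-a_j)(\partial_t-b_j)$. It must therefore vanish. So these $f_j$ are dense.

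(b) Given the target $f_j$, solve $(\partial_t+a_j)(\partial_t+b_j)\chi_j=f_j$ on $[0,T]$ with zero initial data. Extend $\chi_j$ to an element of $C_c^\infty(0,\infty)$ and apply Section 5.2.3.

(c) Any $2n$ numbers are the samples of two targets as in (b). Hence the sample vectors of the terms (15) with $(x,y)=(1,0)$ or $(0,1)$ span a dense subspace of $\mathbb R^{2n}$, which is the whole space. Choose a basis among them and use one module for each basis vector.

Consider the sample vectors obtained by setting a single pooling weight to $1$ and the others to $0$. In the limit of Section 5.2.2, they include a positive and a negative multiple of each basis vector. So $0$ lies in the interior of their convex hull. This property survives small perturbations, and so it holds for an actual chain. The nonnegative combinations of the sample vectors of this chain fill $\mathbb R^{2n}$. ∎

### 5.3 Proof of Theorem 3

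#### 5.3.1 Rational functions and their poles

Fix a condition and put $P=p+\gamma$. Every rational function $R(p)$ can be written uniquely as $E(q)-\alpha I(q)$ with rational $E,I$. Indeed, its even part in $P$ must be $E+\delta I$, and its odd part must be $-PI$. The same formulas show that $E$ and $I$ are regular at $z$ whenever $R$ is regular at all roots of $q(p)=z$. In other words:

**(P)** *If $z$ is a pole of $E$ or $I$, then some root of $q(p)=z$ is a pole of $E-\alpha I$.*

**Lemma 2.** *Let the $\delta_j$ be distinct and let $E_j,I_j$ be rational. If the functions $R_j=E_j(\zeta^2)-\alpha_jI_j(\zeta^2)$ satisfy (7) for large $\zeta$, then $E_j$ and $I_j$ do not depend on $j$.*

*Proof.* Relabel so that $\delta_2^2$ differs from $\delta_0^2$ and $\delta_1^2$. Continue (7) analytically in $q=\zeta^2$ along a loop that winds once around $-\delta_2^2$ and not around the other branch points. This changes the sign of $P_2$ and fixes $P_0$ and $P_1$.

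The line through $(\alpha_0,R_0)$ and $(\alpha_1,R_1)$ thus meets the line $R=E_2-\alpha I_2$ at the two abscissas $\pm P_2-\delta_2$. The two lines coincide. Hence $E_j-\alpha_jI_j=E_2-\alpha_jI_2$, and uniqueness of the decomposition concludes the proof. ∎

Let $Z$ be the set of poles of the true functions $E$ and $I$. Since $M=\Gamma^2$, these poles are real and simple.

Let $\kappa$ be the Perron eigenvalue of $\Gamma$. The spectral projector of $\Gamma^2$ for $\kappa^2$ is $\lim_n(\Gamma/\kappa)^{2n}$. It has nonnegative entries and fixes the positive Perron vector, so it maps $\mathbf 1$ to a positive vector $u_*$. At $z=-\kappa^2$, the residues of $E$ and $I$ are therefore

$$e=-\kappa^2\,c\cdot u_*\ne0,\qquad \iota=d\cdot\Gamma u_*\ne0 .$$

In particular, $z=\min Z$.

#### 5.3.2 Elimination of the competing wiring

Primes refer to the trial triple $\boldsymbol\eta'$. For $\lambda$ admissible for $\boldsymbol\eta'$, define the defect $\mathcal D=\sum_j\lambda_j\mathcal V_j'K_j$. It involves only the true RFs. The competing wiring satisfies $\sum\lambda_j\mathcal V'_jK'_j=0$. Hence, uniformly for $\boldsymbol\eta'$ in a compact set,

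$$\|\mathcal D\|\le C|\lambda|\sum_j\|K_j-K_j'\|. \tag{17}$$

It remains to bound $\|\mathcal D\|$ from below.

Decompose $\hat K_j/L_j'=E_j'(q_j')-\alpha_j'I_j'(q_j')$. The coefficients of the rational functions $E'_j,I'_j$ depend smoothly on $\boldsymbol\eta'$, and these functions equal $E,I$ at $\boldsymbol\eta'=\boldsymbol\eta$. The transform of $\mathcal D$ is

$$\hat{\mathcal D}(\zeta)=\zeta^{-4}\sum_j\lambda_j\sigma_j'\big[E_j'(\zeta^2)-\alpha_j'I_j'(\zeta^2)\big]. \tag{18}$$

It is analytic at infinity and vanishes there, so $\mathcal D(t)=\frac1{2\pi i}\oint e^{\zeta t}\hat{\mathcal D}\,d\zeta$ is an entire function of $t$. If $\mathcal D$ vanishes on $(0,T)$, then (18) vanishes identically. The same holds for a derivative of $\mathcal D$ with respect to the parameters.

#### 5.3.3 Local estimate

Take $\lambda=(\delta_1'-\delta_2',\delta_2'-\delta_0',\delta_0'-\delta_1')$. Then $\mathcal D$ is a smooth function of $\boldsymbol\eta'$ that vanishes at $\boldsymbol\eta$. By (17), it suffices to prove that its differential is injective on the directions that fix $A_0$. Let a dot denote the derivative at $\boldsymbol\eta$ in such a direction, and suppose that $\dot{\mathcal D}=0$.

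By (12), replacing $E_j',I_j'$ by $E_j'-E$, $I_j'-I$ does not change (18). These differences vanish at $\boldsymbol\eta$, so the functions $\dot E_j-\alpha_j\dot I_j$ satisfy (7). By Lemma 2, $\dot E_j=\dot E$ and $\dot I_j=\dot I$ do not depend on $j$.

Differentiate $\hat K_j=L_j'\,[E_j'(q_j')-\alpha_j'I_j'(q_j')]$ at fixed $p$. In condition $j$ this gives

$$\begin{aligned}0={}&\Big(\frac{\dot A_j}{A_j}-\frac{\dot g_j}{p+g_j}-\frac{3\dot\rho_j}{p+\rho_j}\Big)(E-\alpha I)\\&+(\dot a_j\beta+\dot b_j\alpha)(\partial_qE-\alpha\,\partial_qI)-\dot a_jI+\dot E-\alpha\dot I .\end{aligned} \tag{19}$$

**The rates $g$ and $\rho$.** Suppose that $\dot g_j\ne0$. By genericity, the first term of (19) has a pole at $-g_j$, and only $\dot E-\alpha\dot I$ can cancel it. So $y=q_j(-g_j)$ is a pole of $\dot E$ or $\dot I$. In another condition $l$, (P) shows that $\dot E-\alpha\dot I$ has a pole at a root of $q_l(p)=y$. By genericity, all other terms of (19) are regular there, a contradiction. Hence $\dot g_j=0$. The same argument gives $\dot\rho_j=0$.

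**The remaining parameters.** Put $Q=q-z=\alpha^2+2\delta_j\alpha-z$. By (19), and by (P) applied to $Q^2\dot E$ and $Q^2\dot I$, the poles of $\dot E$ and $\dot I$ at $z$ have order at most two. Write their principal parts as $e_2/Q^2+e_1/Q$ and $\iota_2/Q^2+\iota_1/Q$. These four coefficients do not depend on $j$.

Let $S_j=\dot a_j+\dot b_j$. Up to terms regular at the roots of $Q$, the right-hand side of (19) is $(F+QG)/Q^2$, where

$$\begin{aligned}F&=e_2-\alpha\iota_2-(S_j\alpha+2\delta_j\dot a_j)(e-\alpha\iota),\\ G&=(\dot A_j/A_j)(e-\alpha\iota)-\dot a_j\iota+e_1-\alpha\iota_1 .\end{aligned}$$

So $Q^2$ divides $F+QG$. As polynomials in $\alpha$, the first has degree four and the second has degree at most three. Hence $F+QG=0$.

The coefficient of $\alpha^3$ gives $\dot A_j/A_j=-\iota_1/\iota$ for all $j$. Since $\dot A_0=0$, all the $\dot A_j$ vanish. The coefficient of $\alpha^2$ gives $G=-\iota S_j$, so that $\dot b_j=-e_1/\iota=:h$ for all $j$. The last two coefficients give

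$$eS_j+2h\iota\delta_j=-\iota_2,\qquad 2e\delta_j\dot a_j-z\iota S_j=e_2 .$$

By the first equation, $\dot a_j=x-2h\iota\delta_j/e$, with $x$ independent of $j$. The second then becomes a polynomial equation of degree at most two, with the three distinct roots $\delta_0,\delta_1,\delta_2$. All its coefficients vanish. The quadratic coefficient is $-4h\iota$, so $h=0$. The linear coefficient is then $2ex$, so $x=0$.

Thus $\dot a_j=\dot b_j=0$, and the differential is injective. This proves (10) near $\boldsymbol\eta$.

#### 5.3.4 Estimate above the skeleton

Now $\kappa>|\delta_j|$ for all $j$. Consider the pairs $(\boldsymbol\eta',\lambda)$ such that $A_0'=A_0$, $\boldsymbol\eta'$ lies in the given compact set but outside a small open neighbourhood of $\boldsymbol\eta$, and $\lambda$ is an admissible unit vector. They form a compact set. By (17) and the local estimate, it suffices to prove that $\mathcal D=0$ with $\lambda\neq0$ implies $\boldsymbol\eta'=\boldsymbol\eta$.

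A real pole $y<-\delta^2$ of $E$ or $I$ corresponds to the conjugate roots $-\gamma\pm i\sqrt{-y-\delta^2}$. By (P) and the reality of the coefficients, both are poles of the bracket in (4). Since $Z$ is real, the non-real poles of $\hat K_j$ all have real part $-\gamma_j$. Their largest imaginary part is $\omega_j=\sqrt{\kappa^2-\delta_j^2}$. The three numbers $\omega_j$ are positive and distinct.

**The $\delta'_j$ are distinct.** Otherwise, all indices with $\lambda_j\ne0$ share the same $\delta_j'$ and the same $\sigma_j'$. Then (18) gives $\sum\lambda_j(\hat K_j/L_j')(P-\gamma_j')=0$ for all $P$. The nonzero term with the largest $\omega_j$ has a pole that no other term has, which is impossible.

Lemma 2 now shows that $E_j'=E'$ and $I_j'=I'$ do not depend on $j$. Let $Z'$ be the set of their poles.

**The set $Z'$ is real.** Suppose that $y\in Z'$ is not real. Let $(e',\iota')\ne(0,0)$ be the leading Laurent coefficient of $(E',I')$ at $y$. The two roots of $q_j'(p)=y$ are non-real and have different real parts.

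Each root is a pole of $\hat K_j$ unless $e'=\alpha'\iota'$ there. That equation determines $\alpha'$, and hence $\delta_j'=(y/\alpha'-\alpha')/2$. It can therefore hold for at most one $j$. For another $j$ both roots are poles, although they cannot both have real part $-\gamma_j$. This is a contradiction.

**The rates $\gamma$, $g$ and $\rho$.** We can now read the non-real poles of $\hat K_j$ from the primed representation too. This gives $\gamma_j'=\gamma_j$ and $\omega_j^2=-\min Z'-\delta_j'^2$. Hence

$$\delta_j'^2=\delta_j^2+k,\qquad q_j'=q_j-k,$$

with $k$ independent of $j$.

By (P), for every $j$, the set $Z'+k$ is contained in $Z\cup\{q_j(-g_j),q_j(-\rho_j)\}$. Genericity then gives $Z'+k\subset Z$. So the primed bracket is regular at $-g_j$ and $-\rho_j$, where $\hat K_j$ has poles of order one and three. These poles must come from $L'_j$, which forces $g_j'=g_j$ and $\rho_j'=\rho_j$.

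**The remaining parameters.** Comparing odd parts in $P$ gives $A_jI(q)=A_j'I'(q-k)$. Since $A_0'=A_0$ and $I\not\equiv0$, we get $I'(q-k)=I(q)$ and $A_j'=A_j$.

Comparing even parts gives $(\delta_j'-\delta_j)I(q)=E(q)-E'(q-k)$. So $\delta_j'=\delta_j+h$, with $h$ independent of $j$. Then $2h\delta_j+h^2=k$ for all $j$, which forces $h=0$. Thus $\boldsymbol\eta'=\boldsymbol\eta$. ∎

### 5.4 Proof of Theorem 4

Let $\mathbb C_+$ be the open right half-plane. Its image under $q_j$ is

$$\Omega_j=\Big\{q:\ \operatorname{Re}q>a_jb_j-\frac{(\operatorname{Im}q)^2}{(a_j+b_j)^2}\Big\}.$$

Thus (11) says that $\Omega_2\subset\Omega_0\cap\Omega_1$.

For $\operatorname{Re}p\ge0$, take $\zeta=\sqrt{q_2(p)}$ in (6), and put $\phi_j(p)=p_j=\sqrt{q_2(p)+\delta_j^2}-\gamma_j$. The function $\phi_j$ is holomorphic, and $\phi_j(p)/p\to1$ at infinity. Its real part is positive when $q_2(p)\in\Omega_j$ and negative when $q_2(p)\notin\overline{\Omega_j}$.

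For large real $p$, identity (7) reads

$$\hat K_2=\mu_0\,\hat K_0\circ\phi_0+\mu_1\,\hat K_1\circ\phi_1,\qquad \mu_0=\frac{\alpha_2-\alpha_1}{\alpha_0-\alpha_1}\,\frac{L_2(p)}{L_0(\phi_0(p))}, \tag{20}$$

where $\mu_1$ is obtained by exchanging the indices $0$ and $1$. By (16), $\alpha_0-\alpha_1$ does not vanish. So the $\mu_j$ are holomorphic near $\overline{\mathbb C_+}$. They have finite nonzero limits at infinity, and are therefore bounded.

**Sufficiency.** The Laplace transform identifies $L^2(0,\infty)$ with the Hardy space $H^2(\mathbb C_+)$. We use the following theorem (Elliott and Jury, 2012): if $\phi$ is a holomorphic self-map of $\mathbb C_+$ and $p/\phi(p)$ has a finite nontangential limit at infinity, then $F\mapsto F\circ\phi$ is bounded on $H^2(\mathbb C_+)$.

Under (11), this theorem applies to $\phi_0$ and $\phi_1$. For reciprocal wirings, (20) extends to $\mathbb C_+$ by analyticity. Subtracting (20) for two wirings gives (9).

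**Necessity.** Suppose that (9) holds and that, say, $\Omega_2\not\subset\Omega_0$. Then $\operatorname{Re}\phi_0<0$ on a nonempty open subset of $\mathbb C_+$. Choose $p_*$ in this subset with $\mu_0(p_*)\ne0$.

Given $f\in C_c^\infty(0,\infty)$, Theorem 2(a) provides chains with $(K_0,K_1)\to(f,0)$. By (9), their RFs $K_2$ converge to some $h$ with $\|h\|\le C\|f\|$. By (20), $\hat h=\mu_0\,\hat f\circ\phi_0$ for large real $p$, and hence on all of $\mathbb C_+$. Evaluating at $p_*$ gives

$$|\hat f(\phi_0(p_*))|\le C'\|f\| .$$

Choose $f$ so that the left-hand side is nonzero, and translate it to the right. The left-hand side grows exponentially while the right-hand side stays fixed, a contradiction. ∎

### 5.5 Proof of Theorem 5

**Removing the sign constraints.** Signed networks can be emulated by sign-constrained ones in several ways (see Parisien et al., 2008). We need one that preserves reciprocity and the full-field drive.

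Let $J$ be any real symmetric matrix, with a subclass assigned to each AC, and let $|J|$ be its entrywise absolute value. Duplicate each site, keeping its subclass. With $\xi=(2,-1)/\sqrt5$ and $\psi=(1,2)/\sqrt5$, put

$$\Gamma=J\otimes\xi\xi^{\mathsf T}+(4|J|+\Lambda\,\mathrm{Id})\otimes\psi\psi^{\mathsf T}.$$

This matrix is nonnegative, because $|\xi_k|\le2\psi_k$. By Lemma 1, as $\Lambda\to\infty$, the two copies of each cell contribute $2/5$ and $-1/5$ times its contribution in the network $J$. Both signs are thus available with nonnegative pooling, and disjoint unions give sums.

The closure of the attainable families therefore contains the closed linear span $\mathcal W$ of the families produced by all such matrices $J$, with $u=\mathbf 1$ and $d=0$.

**Monomials.** In each condition, put $X=\alpha\beta$ and $Y=\alpha(\beta+\epsilon)$. Let $J$ be a path on the sites $0,\dots,2m$, with weights $x_1,\dots,x_{2m}$, and let the RGC read only BC number $0$. The derivative $\partial_{x_1}\cdots\partial_{x_{2m}}$ of its family of RFs at $x=0$ is a limit of finite differences, so it lies in $\mathcal W$.

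In the expansion of the response over walks, only the walk $0,1,\dots,2m$ contributes to this derivative. Each AC on it contributes a factor $-1/X$ or $-1/Y$, according to its subclass. So $\mathcal W$ contains the family with transforms $(L_jX_j^{-k}Y_j^{-l})_j$, for all integers $k,l\ge0$.

**Isolating one dose.** Define

$$\Phi_l(X,Y)=(Y-X)^2+2\delta_l\epsilon_l(Y-X)-\epsilon_l^2X .$$

In condition $j$ this equals $(\epsilon_j^2-\epsilon_l^2)\alpha^2+2\epsilon_l(\delta_l\epsilon_j-\delta_j\epsilon_l)\alpha$. It vanishes identically if and only if $j=l$.

Fix $j$. The product $\prod_{l\ne j}\big[\Phi_l/(XY)^2\big]$ is a polynomial in $1/X$ and $1/Y$. It vanishes in every condition except $j$. Hence, for all $k\ge0$, the space $\mathcal W$ contains the family whose only nonzero entry is the $j$-th, with transform $S\,X_j^{-k}$. Here $S(p)$ is a fixed nonzero rational function that vanishes at infinity.

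**Density.** For every real $x$, the series $\sum_k(-x)^kX_j^{-k-1}=1/(X_j+x)$ converges in the time domain, uniformly on $[0,T]$. For $x=\delta_j^2+\omega^2$ its sum is $e^{-\gamma_jt}\sin(\omega t)/\omega$. As $\omega>0$ varies, these functions span a dense subspace of $L^2(0,T)$.

So $\mathcal W$ contains, in its $j$-th entry, the range of the convolution operator with transform $S$. Since $1/S$ is a polynomial plus a rational function vanishing at infinity, this range contains every smooth function on $[0,T]$ that vanishes near $0$. It is therefore dense. As $j$ was arbitrary, $\mathcal W=L^2(0,T)^n$. ∎
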